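# Opacity between One and Two Observable Events: Tight Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of verifying opacity changes sharply between one and two observable events. Several transformations of Balun and Masopust fall between these cases, because they add an observable event that occurs at most once. We determine the cost of such occurrences. Consider $n$-state systems with polynomially many observable events, one of which is unrestricted, while the others together occur at most $d$ times in any string. For $1\le d=O(\sqrt{n/\log n})$, we verify current-state, language-based, initial-and-final-state, K-step, and infinite-step opacity in time $2^{O(d\sqrt{n\log n})}$. Under the exponential time hypothesis and mild regularity assumptions on $d=d(n)$, this exponent is optimal up to a constant factor, even for deterministic systems with two events and several initial states. The same holds for initial-state opacity if $d\ge2$. If the bound $d$ is imposed only on secret behaviors, tends to infinity, and is $o(\sqrt{n/\log n})$, then our leading constant is also optimal under the strong exponential time hypothesis. We further give a conditional classification of language-based opacity for all fixed regular secrets. Finally, removing a single occurrence of a second event in polynomial time requires nearly quadratically many states, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

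## 1 Introduction

A system is opaque if a passive intruder, who knows the model and sees some of its events, can never be certain that a secret behavior has occurred. Different kinds of secrets lead to current-state opacity (CSO), language-based opacity (LBO), initial-state opacity (ISO), initial-and-final-state opacity (IFO), K-step opacity (K-SO), and infinite-step opacity (INSO).

Balun and Masopust [2], extending the work of Wu and Lafortune [19], constructed polynomial-time transformations among these six notions. Their complexity results distinguish two cases. With at least two observable events, all six problems are PSPACE-complete. Five of them can be solved in time $O^*(2^n)$ for $n$-state systems [2, 3], and IFO in time $O^*(2^{n^2})$ [4, 15]. With one observable event, ISO is NL-complete and the other problems are coNP-complete.

The transformations themselves pass through an intermediate case. Those from LBO to ISO, and from INSO and K-SO to CSO, add an observable event $@$ that occurs at most once in any string. If the system already has two observable events, a binary encoding removes $@$. If it has only one, Balun and Masopust use separate quadratic constructions for INSO and K-SO. They also show that no transformation to ISO with one observable event exists unless $\mathrm P=\mathrm{NP}$.

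This raises the question of what each occurrence of a second event costs. We call one observable event the *tick* and all other observable events *markers*. A system has *depth* at most $d$ if each of its strings contains at most $d$ markers. Such a system models an intruder who has a clock but receives only a few other signals. André et al. [1] study a related restriction for timed automata.

Time bounds are known at the two extremes. For unary automata, Czerwiński et al. [6] decide language inclusion in time $2^{O((n\log n)^{1/3})}$, and Fernau and Krebs [9] exclude time $2^{o(n^{1/3})}$ under the exponential time hypothesis (ETH). For two unrestricted events, ETH excludes time $2^{o(n)}$ [4, 9]. For unbounded alphabets, Balun et al. [4] exclude time $O^*(2^{n/(2+\varepsilon)})$ under the strong exponential time hypothesis (SETH). We know of no tight bounds in between.

In this paper, we provide them; see Table 1. A single marker raises the exponent from about $n^{1/3}$ to $\sqrt{n\log n}$. The exponent then grows linearly with the depth. Subexponential verification is possible at depth $o(\sqrt{n/\log n})$ and, under ETH, impossible at depth $\Theta(\sqrt{n/\log n})$. The exceptional behavior of ISO found in [2] persists at depth one. From depth two on, it does not affect the order of the exponent.

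| Depth | CSO, LBO, IFO, K-SO, INSO | ISO |
|---|---|---|
| $0$ | $2^{O((n\log n)^{1/3})}$, not $2^{o(n^{1/3})}$ | NL-complete [2] |
| $1$ | $2^{\Theta(\sqrt{n\log n})}$ | $2^{O((n\log n)^{1/3})}$, not $2^{o(n^{1/3})}$ |
| $2\le d=O(\sqrt{n/\log n})$ | $2^{\Theta(d\sqrt{n\log n})}$ | $2^{\Theta(d\sqrt{n\log n})}$ |

*Table 1. Verification time for $n$ states and polynomially many observable events. An entry $2^{\Theta(f)}$ means that time $2^{O(f)}$ suffices (Theorem 1) and that ETH excludes time $2^{o(f)}$ (Theorem 2, for $d$ as in Definition 3). The cube-root lower bounds follow from [9] by the transformations of [2].*

We prove three further results.

- Our algorithm needs the bound $d$ only for secret behaviors. For $d\ge 1$, it runs in time $g(n)^{(1+o(1))d}$, where $g$ is Landau's function. In this setting, SETH excludes time $g(n)^{(1-\varepsilon)d}$ whenever $d$ is large enough in terms of $\varepsilon$ and $d=o(\sqrt{n/\log n})$ (Theorem 3).
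- Hunt et al. [10] showed that containment of a fixed regular language in the language of a given automaton is polynomial, coNP-complete, or PSPACE-complete. Under ETH, we split the coNP-complete case into two classes with different exponents (Theorem 4).
- Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time transformation removes the marker from all systems of depth one using $O(n^{2-\varepsilon})$ states (Theorem 5).

The encoding of assignments by residues modulo primes is due to Stockmeyer and Meyer [17]. Packing logarithmically many variables into one value is also a known technique [9, 14]. The main new ingredient is a way to reuse the same prime cycles after every marker, without losing the leading constant of their capacity.

## 2 Preliminaries

A *discrete-event system* (DES) is a nondeterministic finite automaton (NFA) $G=(Q,\Sigma,\delta,I)$ with a set $\Sigma_o\subseteq\Sigma$ of observable events. We write $n=|Q|$ and $\ell=|\Sigma_o|$. The generated language is $L(G)$. If marked states are specified, the marked language is $L_m(G)$. As in [2], a *deterministic DES* has at most one transition for each state and event, but it may have several initial states. A DFA has, in addition, only one initial state.

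The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases unobservable events. For an *observation* $w\in\Sigma_o^*$, let
$$R_w=\{(p,q)\mid q\in\delta(p,P^{-1}(w))\}.$$
Then $R_{uv}=R_uR_v$, where relations are composed from left to right. We write $XR$ for the image of a set $X$ under a relation $R$, and $\operatorname{dom}R$ for the domain of $R$. Two sets *meet* if they intersect. The notation $O^*$ hides polynomial factors.

*Landau's function* $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. We put
$$\mu(n)=\sqrt{n\ln n},\qquad \tau(n)=3n^2+g(n).$$
Landau [13] proved that $\ln g(n)=(1+o(1))\mu(n)$.

ETH states that, for some $\eta>0$, 3-SAT with $M$ variables cannot be solved in time $O(2^{\eta M})$. SETH states that for every $\eta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\eta)M})$. We use the following published results.

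**Fact 1** (Sparsification [11, 12]). For all $k$ and $\eta>0$, there is a $\Delta$ with the following property. Every $k$-CNF with $M$ variables can be converted in time $O^*(2^{\eta M})$ to a disjunction of at most $2^{\eta M}$ $k$-CNFs over the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

**Fact 2** ([6, 9]). Inclusion of the languages of two unary $n$-state NFAs can be decided in time $2^{O((n\log n)^{1/3})}$. Under ETH, universality of a unary $n$-state NFA cannot be decided in time $2^{o(n^{1/3})}$.

**Fact 3** ([16]). Consider a strongly connected digraph with at most $n$ vertices and at least one edge. Let $\pi$ be its *period*, the greatest common divisor of its cycle lengths. Then every vertex lies on a closed walk of every length that is at least $n^2$ and divisible by $\pi$.

**Fact 4** (A special case of the complementary witness lemma [8]). Let $t(s)\ge1$ be polynomially bounded. Suppose that a polynomial-time algorithm maps any $t(s)$ instances of 3-SAT of length at most $s$ to a string of length $O(t(s))$, and that this string belongs to a fixed language exactly when one of the instances is satisfiable. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

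## 3 Notions of Opacity

We use the definitions of [2], stated in terms of violations. In particular, a state may be neither secret nor non-secret.

**Definition 1.** An instance is *opaque* if it has no violation, where violations are defined as follows.

- **IFO.** Given $Q_S,Q_{NS}\subseteq I\times Q$, a violation is an observation $w$ such that $R_w$ meets $Q_S$ but not $Q_{NS}$.
- **CSO.** Given $Q_S,Q_{NS}\subseteq Q$, it is an observation $w$ such that $R_w$ meets $I\times Q_S$ but not $I\times Q_{NS}$.
- **ISO.** Given $Q_S,Q_{NS}\subseteq I$, it is an observation $w$ such that $R_w$ meets $Q_S\times Q$ but not $Q_{NS}\times Q$.
- **LBO.** Given NFAs for $L_S$ and $L_{NS}$ with $n$ states in total, it is an observation that belongs to $P(L_S)$ but not to $P(L_{NS})$. We regard this as CSO of the disjoint union of the two NFAs.
- **K-SO.** Given $Q_S,Q_{NS}\subseteq Q$, it is a factorized observation $st$ with $|t|\le K$ such that $IR_s\cap\operatorname{dom}R_t$ meets $Q_S$ but not $Q_{NS}$. **INSO** is the case $K=\infty$.

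An observation is *secret* if it satisfies the corresponding condition with the part after "but" omitted.

**Definition 2.** Fix an event $a\in\Sigma_o$, the *tick*, and call the other observable events *markers*. An instance has *depth* at most $d$ if every string of $L(G)$ contains at most $d$ markers. It has *secret depth* at most $d$ if every secret observation does.

The secret depth never exceeds the depth. The markers cut an observation into possibly empty *blocks* of ticks.

Our lower bounds allow the depth to grow with the number of states.

**Definition 3.** A *budget* is a function $d$ with positive integer values, computable in time polynomial in $n$, such that $d(n)\le d(n+1)\le d(n)+1$ and $d(n)=O(\sqrt{n/\log n})$.

## 4 Algorithmic Complexity of Deciding Opacity

We first treat a single block. The following lemma is a version of Chrobak's normal form [5] for sets of pairs.

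**Lemma 1.** Let $A$ be a relation on an $n$-element set $Q$. Let $C_1,\dots,C_r$ be its strongly connected components that contain a cycle, and let $\pi_1,\dots,\pi_r$ be their periods. For $X\subseteq Q\times Q$, let $Z_i(X)$ be the set of residues modulo $\pi_i$ of the lengths of walks that visit $C_i$ and whose pair of endpoints lies in $X$. These sets are computable in polynomial time and, for all $t\ge3n^2$,
$$A^t\text{ meets }X\iff t\bmod\pi_i\in Z_i(X)\text{ for some }i.$$

*Proof.* From each possible first vertex, search the graph whose vertices record a state, the length modulo $\pi_i$, and whether $C_i$ has been visited. This computes $Z_i(X)$. It also shows that every residue in $Z_i(X)$ is realized by a walk of length less than $2n\pi_i\le2n^2$.

Every walk of length at least $n$ visits some $C_i$, which proves the implication from left to right. Conversely, let $t\bmod\pi_i\in Z_i(X)$, and take a walk of length $t'<2n^2$ realizing this residue. Then $t-t'$ is at least $n^2$ and divisible by $\pi_i$. By Fact 3, we can insert a closed walk of length $t-t'$ at a vertex of $C_i$. ∎

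We apply the lemma to $A=R_a$ and record three observations.

**(a)** For every $t$, there is $t'\le t$ with $t'<\tau(n)$ and $R_{a^t}=R_{a^{t'}}$. Indeed, $\sum_i\pi_i\le n$, so the least common multiple of the periods is at most $g(n)$. By the lemma for singletons $X$, the powers of $A$ repeat with this period from exponent $3n^2$ on.

**(b)** We have $\operatorname{dom}R_{ua^t}=\operatorname{dom}R_{ua^{\min(t,n)}}$. Indeed, a walk of length $n$ in $A$ contains a cycle, so its first vertex starts walks of all lengths.

**(c)** The *unary test* for $X,Y\subseteq Q\times Q$ asks whether some $R_{a^t}$ meets $X$ but not $Y$. It can be performed in time $2^{O((n\log n)^{1/3})}$. We check all $t<3n^2$ directly. For larger $t$, we form two unary NFAs, each consisting of disjoint cycles of lengths $\pi_1,\dots,\pi_r$ with the residues $0$ initial. The first marks the residues $Z_i(X)$, and the second marks $Z_i(Y)$. Their languages are periodic, so if inclusion fails, it fails for some $t\ge3n^2$. We then apply Fact 2.

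**Theorem 1.** For instances of secret depth at most $d$, each of the six notions can be decided in time
$$(\ell\,\tau(n))^{d}\cdot2^{O((n\log n)^{1/3})},$$
up to a factor polynomial in $d$ and the input size. For ISO and $d\ge1$, the exponent $d$ can be replaced by $d-1$.

*Proof.* Every violation is a secret observation, and hence has at most $d$ markers. Let $U_j$ consist of the strings $a^{t_1}\sigma_1\cdots a^{t_j}\sigma_j$, where the $\sigma_i$ are markers and $t_i<\tau(n)$. Then $|U_j|\le(\ell\tau(n))^j$. The relations of these strings can be computed in polynomial time by repeated squaring.

Consider IFO, which includes CSO, LBO, and ISO. By (a), it suffices to look for violations $ua^t$ with $u\in U_j$ and $j\le d$. For each $u$, this is the unary test for $R_u^{-1}Q_S$ and $R_u^{-1}Q_{NS}$.

For K-SO and INSO, shortening blocks preserves the length constraint. By (a) and (b), it suffices to look for violations $(ua^t)(va^k)$ with $u\in U_i$, $v\in U_j$, $i+j\le d$, $k\le n$, and $|va^k|\le K$. For fixed $u,v,k$, this is the unary test for
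$$IR_u\times(Q_S\cap\operatorname{dom}R_{va^k})\quad\text{and}\quad IR_u\times(Q_{NS}\cap\operatorname{dom}R_{va^k}).$$

For the better bound on ISO, we check the observations $a^k$ with $k\le n$ directly. Every other violation can be shortened to $ua^t\sigma a^k$, where $u\in U_j$, $j\le d-1$, $\sigma$ is a marker, and $k\le n$. For fixed $u,\sigma,k$, this is the unary test for
$$Q_SR_u\times\operatorname{dom}R_{\sigma a^k}\quad\text{and}\quad Q_{NS}R_u\times\operatorname{dom}R_{\sigma a^k}.$$
Counting the tests gives the stated bounds. ∎

If $\ell$ is polynomial in $n$ and $d\ge1$, the bound is
$$g(n)^{(1+o(1))d}=e^{(1+o(1))d\mu(n)}.$$

## 5 Transformations and Lower Bounds

The algorithm enumerates about $g(n)$ lengths for each block but one. We now show that an automaton can make use of essentially all of this information.

### 5.1 Transforming constraints to automata

A *constraint system* has variables with values in $\{0,\dots,\rho-1\}$ and a set of nonempty partial assignments called *nogoods*. A *solution* is an assignment that extends no nogood. The system has *type* $(\rho,\Lambda,\Delta)$ if:

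- its variables are partitioned into layers $1,\dots,\Lambda$;
- each nogood contains at most one variable from each layer;
- each variable occurs in at most $\Delta$ nogoods.

Its *width* is the size of its largest layer. Throughout this subsection the type is fixed, $\rho\ge2$, and asymptotic estimates may depend on the type.

**Parameters.** Let $N$ be large, and let $y$ be the largest integer such that the primes up to $y$ have sum at most $N$. Let $\Pi$ be the set of primes in $(y/\ln y,\,y]$, all of which are odd. Choose $\beta$ maximal such that the numbers
$$\Gamma=\rho^\beta,\qquad c=2\rho\Lambda\Delta\beta+2$$
satisfy $2c\Gamma\le y/\ln y$. In particular, $p>2c\Gamma$ for every $p\in\Pi$.

By the prime number theorem, the primes up to $y$ have sum $(1+o(1))y^2/(2\ln y)$. Hence $y\sim\mu(N)$. Moreover, $|\Pi|\sim y/\ln y$ and $\beta\sim\ln y/\ln\rho$. Therefore
$$W(N):=\beta|\Pi|=(1+o(1))\frac{\mu(N)}{\ln\rho}.\tag{1}$$

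**Encoding of assignments.** Let $h\ge1$ and $D=\Lambda h$, and consider a constraint system of width at most $hW(N)$. Give every variable of layer $\lambda$ its own *slot* $(b,p,i)$, where
$$(\lambda-1)h<b\le\lambda h,\qquad p\in\Pi,\qquad 1\le i\le\beta.$$

A string $a^{t_1}@\cdots a^{t_D}@$ is *well timed* if $t_b$ is odd exactly when $h$ divides $b$. Thus an odd block announces the end of a layer. The string is *legal* if $t_b\bmod p<\Gamma$ for all $b$ and all $p\in\Pi$. A legal string encodes the assignment that gives the variable in slot $(b,p,i)$ the $i$th base-$\rho$ digit of $t_b\bmod p$. By the Chinese remainder theorem, every assignment is encoded by a legal well-timed string.

We construct a DES $B$ over $\{a,@\}$ with one run for each nogood. This run survives only if the encoded assignment extends the nogood. Further runs, called guards, detect illegal strings.

**States.** The automaton has four kinds of states.

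1. *Gates.* For each $p\in\Pi$, there are states $\langle p,x\rangle$ with $0\le x<p$. The event $a$ increases $x$ by one modulo $p$. For $0\le\kappa<c$, the positions $\kappa\Gamma,\dots,\kappa\Gamma+\Gamma-1$ form *channel* $\kappa$ of the gate.

2. *Input lanes.* For each $p$ and $\kappa$, there are states $\mathrm{in}(p,\kappa,j)$ with $1\le j<D$. Each has a self-loop under $a$ and goes under $@$ to $\mathrm{in}(p,\kappa,j-1)$. Here $\mathrm{in}(p,\kappa,0)$ denotes the gate state $\langle p,\kappa\Gamma\rangle$.

3. *Output lanes.* For each $p$ and $\kappa$, there are states $\mathrm{out}(p,\kappa,j,s)$ with $1\le j<h$ and $s\in\{0,1\}$. The event $a$ flips $s$. For $j<h-1$, the state $\mathrm{out}(p,\kappa,j,0)$ goes under $@$ to $\mathrm{out}(p,\kappa,j+1,0)$.

4. *Alarm states.* The states $z_1,\dots,z_D$ have self-loops under $a$, and $z_j$ goes under $@$ to $z_{j+1}$ for $j<D$. Every gate state $\langle p,x\rangle$ with $x\ge c\Gamma$ goes under $@$ to $z_1$.

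Channels $0$ and $c-1$ are reserved for the guards. We identify the other $c-2$ channels with the tuples $(\lambda,i,o,v,f)$, where
$$1\le\lambda\le\Lambda,\quad 1\le i\le\beta,\quad 1\le o\le\Delta,\quad 0\le v<\rho,\quad f\in\{0,1\}.$$

**Transitions for the nogoods.** An *occurrence* $\omega$ is a pair of a nogood $C$ and one of its variables. Suppose that this variable lies in layer $\lambda$ and has slot $(b,p,i)$, that $C$ is the $o$th nogood containing it, and that $C$ assigns it the value $v$. The *delay* of $\omega$ is $j=\lambda h-b$. Its *channel* is $\kappa=(\lambda,i,o,v,f)$, where $f=1$ exactly when $j=0$. The triple $(p,\kappa,j)$ determines the slot and $o$, and hence determines $\omega$.

Order the occurrences of $C$ by layers. If $\omega$ is the last one, put $\mathrm{next}(\omega)=z_1$. Otherwise, let the following occurrence have slot $(b',p',i')$ and channel $\kappa'$, and put
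$$\mathrm{next}(\omega)=\mathrm{in}(p',\kappa',b'-\lambda h-1).$$
This is well defined because $\lambda h<b'\le D$.

For every occurrence $\omega$ and every $e<\Gamma$ whose $i$th digit is $v$, we add the following $@$-transitions:

- if $j=0$, from $\langle p,\kappa\Gamma+e\rangle$ to $\mathrm{next}(\omega)$;
- if $j>0$, from $\langle p,\kappa\Gamma+e\rangle$ to $\mathrm{out}(p,\kappa,1,0)$, and from $\mathrm{out}(p,\kappa,j,1)$ to $\mathrm{next}(\omega)$.

There are no other transitions. The channel records whether $j=0$, and $(p,\kappa,j)$ determines $\omega$, so $B$ is deterministic.

**Initial states.** For each nogood whose first occurrence has slot $(b,p,i)$ and channel $\kappa$, the state $\mathrm{in}(p,\kappa,b-1)$ is initial. For all $p\in\Pi$ and $1\le b\le D$, the states $\mathrm{in}(p,0,b-1)$ and $\mathrm{in}(p,c-1,b-1)$ are also initial. The runs from these two states are the *guards* of $(b,p)$.

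The number of states is at most
$$N+c|\Pi|(D+2h)+D=N+O(hW(N)).\tag{2}$$
The construction takes time polynomial in $N$ and $h$, and every state has a transition under $a$.

**Lemma 2.** A well-timed string lies outside $L(B)$ if and only if it is legal and encodes a solution.

*Proof.* Let $w=a^{t_1}@\cdots a^{t_D}@$ be well timed. A run that enters $z_1$ has at most $D-1$ markers left to read, so it reads all of $w$. A run that is in $\mathrm{in}(p,\kappa,j)$ at the start of block $b$ is in $\langle p,\kappa\Gamma\rangle$ at the start of block $b+j$.

Consider the guards of $(b,p)$, and let $e=t_b\bmod p$. They start block $b$ at positions $0$ and $(c-1)\Gamma$ of gate $p$. There are three cases.

- If $e<\Gamma$, both stay in their channels, which have no $@$-transitions. Both runs die.
- If $\Gamma\le e<c\Gamma$, the second guard ends at position $(c-1)\Gamma+e$. This number lies in $[c\Gamma,p)$, so the run enters $z_1$.
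- If $e\ge c\Gamma$, the first guard enters $z_1$.

Thus an illegal $w$ belongs to $L(B)$, whereas all guards die on a legal $w$.

Now let $w$ be legal, and consider the run of a nogood $C$. Let $\omega$ be an occurrence of $C$ with layer $\lambda$, slot $(b,p,i)$, channel $\kappa$, delay $j$, and value $v$. Suppose that the run starts block $b$ in $\langle p,\kappa\Gamma\rangle$. For the first occurrence, this holds by the choice of the initial state.

The run ends block $b$ in $\langle p,\kappa\Gamma+e\rangle$, where $e=t_b\bmod p$. All occurrences with channel $\kappa$ have the same $i$ and $v$. Hence the run survives the next marker exactly when the $i$th digit of $e$ is $v$, that is, when the encoded assignment agrees with $C$ on this variable.

Suppose that it survives. We claim that it starts block $\lambda h+1$, or ends $w$ if $\lambda=\Lambda$, in $\mathrm{next}(\omega)$. For $j=0$, this is immediate. For $j>0$, the blocks $b+1,\dots,\lambda h-1$ are even, so the run starts block $\lambda h$ in $\mathrm{out}(p,\kappa,j,0)$. That block is odd and leads to $\mathrm{out}(p,\kappa,j,1)$. The following marker leads to $\mathrm{next}(\omega)$, as claimed.

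If $\omega$ is the last occurrence of $C$, the run has entered $z_1$. Otherwise, it reaches the first position of the channel of the following occurrence at the start of block
$$(\lambda h+1)+(b'-\lambda h-1)=b',$$
and the argument repeats. Thus the run of $C$ reads all of $w$ exactly when the encoded assignment extends $C$. Since $B$ is deterministic, there are no other runs. ∎

We also need a variant in which no path returns to a gate. The *private version* of $B$ has one copy of all gates and lanes for each layer. Copy $\lambda$ serves the occurrences in layer $\lambda$ and the guards of the blocks $(\lambda-1)h+1,\dots,\lambda h$. Lemma 2 and its proof are unchanged, and the number of states grows by a factor of at most $\Lambda$.

In the private version, any path reads fewer than $D+h$ markers from the states of one copy. It can leave the copy only for a later copy or for $z_1$. The depth is therefore at most
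$$\Lambda(D+h)+D.\tag{3}$$

**Example 1.** To see how the guards work, consider a small gate with $\Gamma=2$, $c=3$, and $p=13$. Its channels are $\{0,1\}$, $\{2,3\}$, and $\{4,5\}$, and the guards start at $0$ and $4$. For $t\equiv1\pmod{13}$, both guards die, and a run starting at $2$ reads the digit $1$. For $t\equiv3$, the second guard reaches $7$ and raises the alarm. For $t\equiv10$, the second guard wraps around to $1$, but the first reaches $10$ and raises the alarm.

### 5.2 Transforming the automaton to opacity

Let $T$ be the DFA with the states $(b,s)$, for $1\le b\le D$ and $s\in\{0,1\}$, and one more state $(D+1,0)$ that has no outgoing transitions. Its initial state is $(1,0)$. For $b\le D$, the event $a$ flips $s$. The event $@$ leads to $(b+1,0)$ from $(b,1)$ if $h$ divides $b$, and from $(b,0)$ otherwise. Then $L(T)$ is the set of prefixes of well-timed strings.

Let $G$ be the disjoint union of $T$ and either version of $B$, with both events observable. We define the secrets as follows.

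- For ISO, the initial state of $T$ is secret, and the initial states of $B$ are non-secret.
- For CSO, K-SO, and INSO, we delete $(D+1,0)$. We put $Q_S=\{(D,1)\}$, and let $Q_{NS}$ consist of the states of $B$ that have an $@$-transition.
- For LBO and IFO, we start from the CSO instance. For LBO, we mark $Q_S$ in $T$ and $Q_{NS}$ in $B$. For IFO, we take the sets of pairs $I\times Q_S$ and $I\times Q_{NS}$.

**Lemma 3.** Each of these instances is opaque if and only if the constraint system has no solution. The secret depth is at most $D$ for ISO and at most $D-1$ for the other notions.

*Proof.* By Lemma 2, a solution exists exactly when some well-timed string lies outside $L(B)$. Since $L(B)$ is prefix-closed, this is equivalent to $L(T)\not\subseteq L(B)$, which settles ISO.

An observation $w$ reaches $Q_S$ exactly when $w@$ is well timed. It reaches $Q_{NS}$ exactly when $w@\in L(B)$. This settles CSO, LBO, and IFO.

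The continuations from the secret state are the strings of $a^*$, and these are possible from every state of $B$. Hence K-SO and INSO coincide with CSO for this instance. The bounds on the secret depth are read from $T$. ∎

### 5.3 The lower bound under ETH

A 3-CNF gives a constraint system with $\rho=3$ and two layers. We repeat literals so that each clause has exactly three, numbered $0,1,2$. The first layer contains the variables of the formula, where $0$ means false and the other two values mean true. The second layer contains a variable $y_C$ for each clause $C$. Whenever literal $i$ of $C$ has the variable $x$ and is falsified by $x=v$, we add the nogood $\{x=v,\ y_C=i\}$. This system has a solution exactly when the formula is satisfiable.

**Theorem 2.** Assume ETH, and let $d$ be a budget. None of CSO, LBO, IFO, K-SO (for any fixed $K$), and INSO can be decided in time $2^{o(d(n)\sqrt{n\log n})}$ for $n$-state deterministic DESs over $\{a,@\}$ of depth at most $d(n)$. If $d(n)\ge2$ for large $n$, the same holds for ISO.

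*Proof.* Put $E(n)=d(n)\mu(n)$. Then $E(n)=O(n)$, and $E(n)\le3E(n-1)$ for large $n$. Suppose that there is an algorithm running in time $2^{o(E(n))}$.

By Fact 1, it suffices to show that, for each fixed $\Delta_0$, we can solve in time $2^{o(M)}$ every 3-CNF with $M$ variables that each occur in at most $\Delta_0$ clauses. Such a formula gives a constraint system of type $(3,2,6\Delta_0)$ and width at most $\Delta_0M$.

For a small constant $\alpha>0$ and large $n$, put
$$N=\lfloor\alpha n\rfloor,\qquad h=\max\{1,\lfloor d(n)/8\rfloor\}.$$
Then $d(n)/16\le h\le d(n)$. We use the instance of Lemma 3 with the private version of $B$. By (3), its depth is at most $8h$, which is at most $d(n)$ if $d(n)\ge8$.

If $d(n)<8$, we take the product with a counter that allows at most $d(n)$ markers. Its states inherit their secret or non-secret status from $G$. This multiplies the number of states by at most eight. It does not change the answer, because $D=2$ and hence, by Lemma 3, secret observations have at most $d(n)$ markers.

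By (1) and (2), the instance has $O(\alpha n+\sqrt\alpha\,E(n))$ states for large $n$, with an implied constant independent of $\alpha$. Fix $\alpha$ so that this is at most $n$, and add isolated states to reach exactly $n$. By (1), there is a constant $\alpha'>0$ such that $hW(N)\ge\alpha'E(n)$ for large $n$.

Given the formula, choose the least $n$ with $\alpha'E(n)\ge\Delta_0M$. The width condition then holds. By minimality, $E(n)=O(M)$, and hence $n=O(M^2)$. The instance is thus constructed in polynomial time and solved in time $2^{o(M)}$, contradicting ETH. ∎

For a budget of order $\sqrt{n/\log n}$, the theorem excludes time $2^{o(n)}$. For every budget of smaller order, Theorem 1 achieves it.

### 5.4 The leading constant under SETH

To obtain the leading constant, we let all layers share the gates. The resulting instances have secret depth at most $d(n)$, although their depth may be larger.

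**Theorem 3.** Assume SETH. For every $0<\varepsilon<1$, there is a $d_0$ with the following property. Let $d$ be a budget with $d(n)\ge d_0$ for large $n$ and $d(n)=o(\sqrt{n/\log n})$. Then none of the six notions can be decided in time
$$O\big(e^{(1-\varepsilon)\,d(n)\sqrt{n\ln n}}\big)$$
for $n$-state deterministic DESs over $\{a,@\}$ of secret depth at most $d(n)$.

*Proof.* Put $\eta=\varepsilon/10$. By SETH, fix $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\eta)M})$. Let $\Delta$ be given by Fact 1 for $k$ and $\eta$, and define
$$\chi=k\Delta+1,\qquad J=\lceil\chi/\eta\rceil,\qquad\Lambda=J+\chi,\qquad d_0=\lceil\Lambda/\eta\rceil.$$
Then $\Lambda\le(1+\eta)J$.

Consider one of the formulas produced by Fact 1. We may assume that it has no empty or tautological clause. Color its $M$ variables greedily with $\chi$ colors so that variables sharing a clause have different colors. Cut each color class into as few pieces of size at most $m=\lceil M/J\rceil$ as possible. There are at most $M/m+\chi\le\Lambda$ pieces.

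We take the pieces as layers, adding empty layers if necessary, and the falsifying assignments of the clauses as nogoods. This gives an equivalent constraint system of type $(2,\Lambda,\Delta)$ and width at most $m$.

Again put $E(n)=d(n)\mu(n)$. For large $n$, let
$$N=\lfloor(1-\eta)n\rfloor,\qquad h=\lfloor d(n)/\Lambda\rfloor\ge(1-\eta)d(n)/\Lambda.$$
We use the instance of Lemma 3 with the original automaton $B$. Its secret depth is at most $\Lambda h\le d(n)$. By (2), it has $N+O(E(n))$ states. Since $E(n)=o(n)$, we can pad it to exactly $n$ states. By (1) and $\sqrt{1-\eta}>1-\eta$, for large $n$,
$$hW(N)\ge\frac{(1-\eta)^2E(n)}{\Lambda\ln2}.$$

Choose the least $n$ for which the right-hand side is at least $m$. For large $n$, we have $d(n)/d(n-1)\le1+1/d_0\le1+\eta$, and hence $E(n)\le(1+2\eta)E(n-1)$. Minimality of $n$ and $\eta<1/10$ give
$$\frac{E(n)}{\ln2}\le\frac{(1+2\eta)(1+\eta)}{(1-\eta)^2}(M+J)\le(1+7\eta)(M+J).$$
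In particular, $n$ is polynomial in $M$.

An algorithm with the stated running time, applied to the instances of all formulas from Fact 1, would solve $k$-SAT in time
$$O^*\big(2^{\eta M}\cdot2^{(1-10\eta)(1+7\eta)M}\big)\subseteq O^*\big(2^{(1-2\eta)M}\big).$$
This contradicts the choice of $k$. ∎

Thus, if a budget tends to infinity and is $o(\sqrt{n/\log n})$, the time $g(n)^{(1+o(1))d(n)}$ of Theorem 1 has the optimal leading constant under SETH.

### 5.5 The case of a fixed secret language

The LBO algorithm of [2, Theorem 3] is exponential only in the size of the non-secret automaton. We now determine for which fixed secrets it can be made subexponential. The *density* of a language maps each length to the number of its strings of that length.

**Theorem 4.** Fix a regular language $S=P(L_S)$. Consider deciding LBO when $L_{NS}$ is given by an $n$-state NFA. Up to factors polynomial in the input size, the following bounds hold.

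| Language $S$ | Sufficient time | Excluded under ETH |
|---|---|---|
| finite | polynomial | |
| infinite, of bounded density | $2^{O((n\log n)^{1/3})}$ | $2^{o(n^{1/3})}$ |
| of unbounded but polynomially bounded density | $2^{O(\sqrt{n\log n})}$ | $2^{o(\sqrt{n\log n})}$ |
| any other | $2^{n}$ | $2^{o(n)}$ |

*Proof.* The finite case is immediate. For infinite $S$, we use the standard analysis of density [18]. Take a DFA for $S$ in which every state is reachable and can reach a marked state. There are three possibilities.

(i) Every strongly connected component containing a cycle is a simple cycle, and no path visits two such components. Then $S$ is a finite union of single strings and languages $xv^*z$ with $v$ nonempty. Its density is bounded.

(ii) Every such component is a simple cycle, and some path visits two of them. Then $S$ is a finite union of languages $x_0v_1^*x_1\cdots v_r^*x_r$, so its density is polynomially bounded. It also contains a language $xv^*yw^*z$, where $v$ and $w$ label the two cycles and the nonempty string $y$ leads from the first to the second. Different pairs $(i,j)$ give different paths of the DFA, and hence different strings $xv^iyw^jz$. The density is therefore unbounded.

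(iii) Some state has two outgoing transitions inside its component. Then $S$ contains a language $x\{v,w\}^*z$, where $v$ and $w$ begin with different events. The density is not polynomially bounded.

We first prove the upper bounds. In case (i), containment of $xv^*z$ is universality of a unary NFA. Its transition relation is $R_v$, its initial states are $IR_x$, and its marked states are those from which the observation $z$ leads to a marked state. We apply Fact 2. In case (ii), observation (a) applies equally to each $R_{v_i}$, so it suffices to test all exponents below $\tau(n)$. In case (iii), we use [2, Theorem 3].

For the lower bounds, let $H$ be $a^*$, $a^*@a^*$, and $\{a,@\}^*$ in the three respective cases. Under ETH, deciding $H\subseteq L_m(\mathcal A)$ for an $n$-state NFA $\mathcal A$ has the claimed lower bound. In case (i), this is Fact 2. In the other cases, take the LBO instances of Theorem 2 for the budget $1$ and for a budget of order $\sqrt{n/\log n}$, respectively. Their secret languages lie in $H$ and are marked by DFAs. We obtain $\mathcal A$ by adding the complement of that DFA to the non-secret automaton.

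In each case, there is an injection $\varphi\colon H\to S$. In case (i), it maps $a^i$ to $xv^iz$. In case (ii), it maps $a^i@a^j$ to $xv^iyw^jz$. In case (iii), it substitutes $v$ for $a$ and $w$ for $@$, and adds the prefix $x$ and the suffix $z$.

An NFA for $\varphi(L_m(\mathcal A)\cap H)$ needs only $O(n)$ states. We first take the product of $\mathcal A$ with a DFA for $H$. For each state and event, we then attach one path spelling the substituted string, and branch to the successors only on its last event. Finally, we attach paths for $x$ and $z$.

We add a fixed DFA for the regular language $S\setminus\varphi(H)$. By injectivity, the language of the resulting NFA contains $S$ exactly when $H\subseteq L_m(\mathcal A)$. ∎

### 5.6 The case of a single marker

The binary encoding of [2, Lemma 2] reduces three or more observable events to two. One might hope for a similarly cheap reduction from two events to one when the second event occurs only once. The next theorem conditionally excludes it. It also extends the separation of ISO in [2] to depth one, as a bound on the number of states. The arrangement of formulas in a square table follows Dell and Marx [7].

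**Theorem 5.** Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time transformation maps all $n$-state, possibly nondeterministic, CSO instances over $\{a,@\}$ of depth at most one to equivalent instances with $O(n^{2-\varepsilon})$ states of either of the following kinds:

1. instances of any of the six notions with one observable event;
2. ISO instances with two observable events and depth at most one.

*Proof.* We first compress an $N$-state instance of either kind to $O(N\log N)$ bits in polynomial time.

By the proof of Theorem 1, after polynomially many direct checks, a violation exists exactly when one of at most $N+1$ unary tests $(X_k,Y_k)$ succeeds. Here $k$ is the length of the last block $a^k$, and for CSO, LBO, and IFO there is only one test. All tests use the same relation $R_a$, and both $X_k$ and $Y_k$ decrease with $k$.

We check all $t<3N^2$ directly and output a constant string if any direct check finds a violation. Otherwise, by Lemma 1, the answer depends only on the number of tests, the periods $\pi_i$, and the sets $Z_i(X_k)$ and $Z_i(Y_k)$. These sets decrease with $k$. For each residue, it therefore suffices to record the number of indices $k$ for which it belongs to $Z_i(X_k)$, and likewise for $Z_i(Y_k)$. There are $\sum_i\pi_i\le N$ residues, so $O(N\log N)$ bits suffice.

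Next, we combine many formulas into one instance. We may assume $\varepsilon<1$. Let $r$ be the least power of two with $r\ge s^{\lceil7/\varepsilon\rceil}$. Consider $r^2$ instances $\psi_{ij}$ of 3-SAT of length at most $s$, where $0\le i,j<r$. Convert each to the two-layer constraint system of Section 5.3, using the variables $x_1,\dots,x_s$ and $y_1,\dots,y_s$.

Let $p_1,\dots,p_s$ be the first $s$ odd primes. The observation $a^t@a^{t'}$ selects the formula with $i=t\bmod r$ and $j=t'\bmod r$, together with the assignment
$$x_m=(t\bmod p_m)\bmod3,\qquad y_m=(t'\bmod p_m)\bmod3.$$
By the Chinese remainder theorem, every combination of a formula and an assignment is selected by some observation.

For each $m$, take a left and a right $a$-cycle, both of length $rp_m$. Position $0$ is initial in every left cycle and non-secret in every right cycle. Add an $@$-transition from position $e$ of the $m$th left cycle to position $-e'$ of the $m'$th right cycle exactly when the system of $\psi_{e\bmod r,\;e'\bmod r}$ has the nogood
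$$\{x_m=(e\bmod p_m)\bmod3,\quad y_{m'}=(e'\bmod p_{m'})\bmod3\}.$$
Finally, add a two-state DFA for $a^*@a^*$, whose marked state is the only secret state.

The observation $a^t@a^{t'}$ reaches a non-secret state exactly when the selected assignment extends a nogood of the selected formula. Hence a violation exists exactly when some $\psi_{ij}$ is satisfiable. The instance has depth one and $n=O(rs^3)$ states.

The assumed transformation gives an instance with
$$N=O(r^{2-\varepsilon}s^6)=O(r^2/s)$$
states. Since $\log N=O(\log s)$, we can compress it to $O(r^2)$ bits. Fact 4 now yields $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

The theorem concerns transformations that work for all systems of depth one. It does not show that the particular quadratic transformations of [2] from INSO and K-SO to CSO are optimal.

## 6 Conclusions

We determined the time complexity of opacity between the cases of one and two observable events. Under ETH, the optimal exponent at depth $d$ has order $d\sqrt{n\log n}$. This holds from the first marker, or the second for ISO, until the exponent reaches order $n$. Under SETH, for secret depth that tends to infinity but is $o(\sqrt{n/\log n})$, each marker costs a factor of $g(n)^{1+o(1)}$.

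We have not closed the gap of $(\log n)^{1/3}$ in the exponent at depth zero. The exact leading constant also remains open for each fixed secret depth, and for the case where all behaviors have at most $d$ markers. Finally, we do not know whether $n^{2+o(1)}$ states always suffice to remove a single marker.
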